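# THE MINIMAX COST OF SCALE INVARIANCE IN HIGH-DIMENSIONAL DISCRIMINANT ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how far the scale invariant discriminant analysis (SIDA) of Li, Wang, Yin and Zheng (2025) can be improved in the worst case. We consider two Gaussian classes with equal sample sizes and a common covariance matrix of condition number at most $K>1$. We assume that $p/n\to\infty$, that $\log p=o(n)$, and that the squared Mahalanobis distance is at least of order $\sqrt{p/n}$. Cost is measured as a factor in sample size relative to the best unrestricted classifier. For SIDA with any positive tuning parameter, this factor is $(K+1)^2/(4K)$. If $n\ll p^{1/2}$, no scale invariant classifier does better. If $p^{1/2}\ll n\ll p^{2/3}$, the best invariant factor is exactly $1$ for $K\le3$ and $27(K+1)^4/(256K^3)$ for $K>3$. If $n\gg p^{2/3}$, it remains $1$ for $K\le3$. For $K>3$ it drops again but stays above $1$, and we determine it only up to a factor $27/16$.

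**Key words and phrases:** Condition number, discriminant analysis, minimax lower bound, phase transition, scale invariant.

## 1. Introduction

Features are usually standardized before a classifier is trained, so that the result does not depend on the units of measurement. Let $x_{i,1},\dots,x_{i,n_i}\sim N(u_i,\Sigma)$, $i=1,2$, be independent samples in $\mathbb R^p$, with sample means $\bar x_i$ and pooled covariance matrix $S_n$. Put $n=n_1+n_2$, $\bar x=(\bar x_1+\bar x_2)/2$ and $\hat\mu=\bar x_1-\bar x_2$. Regularized linear discriminant analysis (RLDA; Friedman, 1989) and SIDA assign a new observation $x$ to the first class when

$$\text{RLDA}:\ (x-\bar x)^T(S_n+\lambda I)^{-1}\hat\mu>0,\qquad \text{SIDA}:\ (x-\bar x)^T[S_n+\lambda\,\mathrm{diag}(S_n)]^{-1}\hat\mu>0 .$$

For $\lambda=\infty$ we mean the limiting rules, which are the nearest centroid rule and diagonal LDA.

For proportional $p$ and $n$, Dobriban and Wager (2018) and Wang and Jiang (2018) found the limiting error of RLDA. Li et al. (2025) found that of SIDA, with no condition on the variances. They also observed that standardizing loses nothing when $\Sigma=\sigma^2I$. We ask whether it still loses nothing for correlated features and, if not, whether another scale invariant classifier can avoid the loss.

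The closest earlier results concern particular rules or unrestricted classifiers. Bickel and Levina (2004) bounded the worst-case error of diagonal LDA through the Kantorovich inequality, for means that can be estimated consistently. Fan and Fan (2008) included the noise in the estimated means. Minsker, Ndaoud and Shen (2021) showed that the nearest centroid rule is minimax under Euclidean separation, up to constants in the error exponent. In numerical linear algebra, Jambulapati et al. (2023) showed that normalizing the diagonal can square the best condition number attainable by rescaling. We know of no published lower bound that separates all scale invariant classifiers from unrestricted ones in this model.

We prove such bounds, with exact constants in two ranges of sample sizes. The constants are

$$\tau_1=\frac{(K+1)^2}{4K},\qquad \tau_2=\frac{27(K+1)^4}{256K^3},\qquad \tau_3=\frac{(K-1)(K+3)^3}{16K^3},$$

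where the last two formulas apply for $K>3$, and **$\tau_2=\tau_3=1$ for $K\le3$**. We have $\tau_2<\tau_1$ for all $K>1$. For $K>3$ we have $\tau_3-1=(K-3)^3(K+1)/(16K^3)>0$ and $\tau_2/\tau_3<27/16$.

Table 1. Sample size factors.

| $K$ | 2 | 3 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| $\tau_1$ | 1.125 | 1.333 | 1.563 | 3.025 | 25.50 |
| $\tau_2$ | 1 | 1 | 1.030 | 1.544 | 10.98 |
| $\tau_3$ | 1 | 1 | 1.005 | 1.236 | 6.76 |

Section 2 gives the main results, a classifier that improves on SIDA, and the examples behind the lower bounds. Section 3 discusses what remains open. All proofs are in the Appendix.

## 2. The Cost of Scale Invariance

A classifier is any measurable, possibly randomized, decision based on the training data and $x$. It is *scale invariant* if it is unchanged when all these vectors are multiplied by the same positive diagonal matrix. Its error is the probability of misclassification with equal class priors, averaged over the training data.

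### 2.1. Main results

Write $\mu=u_1-u_2$ and $\Delta^2=\mu^T\Sigma^{-1}\mu$. Fix $K>1$ and $t>0$.

**(C1)** $n_1=n_2$, $n\to\infty$, $p/n\to\infty$ and $\log p=o(n)$.

**(C2)** $\lambda_{\max}(\Sigma)\le K\lambda_{\min}(\Sigma)$.

**(C3)** $\Delta^2\ge4Kt\sqrt{p/n}$.

Under (C2), the correlation matrix $R$ has its eigenvalues in $[1/K,K]$, which is the bound assumed by Li et al. (2025). Let $\Theta$ be the set of $(u_1,u_2,\Sigma)$ satisfying (C2)–(C3), and let $\mathcal E_n(D)$ be the supremum over $\Theta$ of the error of a classifier $D$. Define

$$\mathcal M_n=\inf_D\mathcal E_n(D),\qquad \mathcal M_n^{\rm inv}=\inf_{D\text{ scale invariant}}\mathcal E_n(D).$$

**Theorem 1.** *Under (C1), $\mathcal M_n\to\Phi(-t)$. For any $\lambda\in(0,\infty]$, which may depend on the training data,*

$$\mathcal E_n(\mathrm{RLDA})\to\Phi(-t),\qquad \mathcal E_n(\mathrm{SIDA})\to\Phi(-t/\sqrt{\tau_1}).$$

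For a given dimension and separation, $t$ is proportional to $\sqrt n$. Hence a limit $\Phi(-t/\sqrt\tau)$ means that $\tau$ times as many observations are needed.

**Theorem 2.** *Assume (C1).*

*(a) If $n^2/p\to0$, then $\mathcal M_n^{\rm inv}\to\Phi(-t/\sqrt{\tau_1})$.*

*(b) If $n^2/p\to\infty$ and $n^3/p^2\to0$, then $\mathcal M_n^{\rm inv}\to\Phi(-t/\sqrt{\tau_2})$.*

*(c) If $n^2/p\to\infty$, then*

$$\Phi(-t/\sqrt{\tau_3})\le\liminf\mathcal M_n^{\rm inv}\le\limsup\mathcal M_n^{\rm inv}\le\Phi(-t/\sqrt{\tau_2}).$$

*The last inequality is strict if $K>3$ and $n^3/p^2\to\infty$.*

Thus SIDA is asymptotically minimax among invariant classifiers when $n\ll\sqrt p$, and is not when $n\gg\sqrt p$. In the latter case, invariance is asymptotically free if and only if $K\le3$. For $K>3$, both ends of the range in (b) are phase transitions.

The bounds carry over to the proportional regime when the ratio is large.

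**Corollary 1.** *For each $K>1$, $t>0$ and $\eta>0$ there is $y_0$ with the following property. If $n_1=n_2\to\infty$ and $p/n\to y\in[y_0,\infty)$, then the limits in Theorem 1 and the displayed bounds in Theorem 2(c) hold up to an error of at most $\eta$.*

For example, take $K$ large, $t=K^{1/4}$, and then $y$ large. RLDA then has error near $0$ throughout $\Theta$, while every scale invariant classifier has worst-case error near $1/2$ or above.

### 2.2. A reweighted classifier

Put $a=1/K$ and normalize $\Sigma$ so that $aI\le\Sigma\le I$. Let $s_j=\Sigma_{jj}$, and let $Q_{jk}=R_{jk}^2$ for $j\ne k$, with $Q_{jj}=0$. The diagonal of $(I-\Sigma)(\Sigma-aI)\ge0$ gives

$$(Qs)_j\le\phi(s_j),\qquad \phi(s)=1+a-s-a/s. \tag{2.1}$$

So the correlations restrict the variances that standardization has erased. We use this restriction to recover part of the units.

The function $\phi$ increases on $[a,\sqrt a]$ and satisfies $\phi(s)=\phi(a/s)$. Let $\psi:\mathbb R\to[a,\sqrt a]$ be its inverse on this interval, extended continuously by constants and applied to vectors entrywise.

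Write $S_n=Y^TY/(n-2)$, where the rows of $Y$ are orthonormal within-class contrasts. These rows are i.i.d. $N(0,\Sigma)$ and independent of the sample means. Fix $L\ge1$ and form $2L+1$ disjoint batches of $m=\lfloor(n-2)/(2L+1)\rfloor$ rows, with second moment matrices $S^{(0)},\dots,S^{(2L)}$. Set $\hat s_j=S^{(0)}_{jj}$, $\hat v^{(0)}_j=a$ and

$$\hat v_j^{(l)}=\psi\Big(\sum_{k\ne j}\frac{S^{(2l-1)}_{jk}S^{(2l)}_{jk}}{\hat s_j\hat s_k}\,\hat v_k^{(l-1)}\Big),\qquad l=1,\dots,L .$$

The classifier $D_L$ chooses the first class when

$$\sum_{j=1}^p\frac{a}{\hat v_j^{(L)}}\cdot\frac{(x-\bar x)_j\,\hat\mu_j}{\hat s_j}>0 .$$

It is scale invariant, and it uses the value of $K$. The first iteration downweights a feature according to the sum of its squared correlations, a quantity known in genetics as the LD score (Bulik-Sullivan et al., 2015).

**Proposition 1.** *Under (C1), if $n^2/p\to\infty$, then $\limsup\mathcal E_n(D_L)\le\Phi\big(-t/\sqrt{\tau_2+K^2/L}\big)$.*

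### 2.3. Examples

In each example the signal lies on a small fraction of the features, and these have large variances. Standardization inflates the noise from all the others.

**Example 1.** Let $k=\lfloor\sqrt p\rfloor$ and

$$\Sigma=\{I_k-(1-a)\mathbf 1\mathbf 1^T/k\}\oplus\{aI_{p-k}+(1-a)P\}.$$

Here $P$ is an orthogonal projection whose diagonal is constant and tends to $a/(1+a)$. Projections with constant diagonal exist in every rank by the Schur–Horn theorem. Take $\mu$ proportional to $(\mathbf 1_k,0)$ with $\|\mu\|^2=4t\sqrt{p/n}$. This is a worst case for SIDA.

The other two examples hide the important features. Fix $\alpha\in(1/K,1)$, $\epsilon\in(0,1)$ and $\kappa\ge1$. Draw i.i.d. Bernoulli$(\epsilon)$ labels $\iota_j$. Let $J=\{j:\iota_j=1\}$, with coordinate projection $I_J$, and put $\Lambda=I_J+\sqrt\kappa\,(I-I_J)$. We specify a random covariance matrix $\Sigma_0$ and its rescaling $G_0=\Lambda\Sigma_0\Lambda$.

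**Example 2.** Choose $\alpha<\underline s<\overline s<1$ and set $\kappa=\overline s/\underline s$. Define $\underline\beta=(\underline s-\alpha)/(1-\underline s)$, $\overline\beta=(\overline s-\alpha)/(1-\overline s)$ and

$$d=\Big\lfloor p\Big\{(1-\epsilon)\frac{\underline\beta}{1+\underline\beta}+\epsilon\frac{\overline\beta}{1+\overline\beta}\Big\}\Big\rfloor .$$

Let $\Gamma$ have rows $\sqrt{\beta_j}\,g_j^T$, where the $g_j$ are i.i.d. $N(0,I_d)$, and $\beta_j$ equals $\overline\beta$ on $J$ and $\underline\beta$ elsewhere. Set $\Sigma_0=\alpha I+(1-\alpha)P$, where $P=\Gamma(\Gamma^T\Gamma)^{-1}\Gamma^T$. We show that a sample from $N(0,G_0)$ does not reveal a given label if $n\ll p^{1/2}$. When $\underline s\,\overline s=\alpha$, this remains true for $n\ll p^{2/3}$.

**Example 3.** Let $\alpha<1/3$ and $\kappa<(1+3\alpha)/(2\alpha)$. Let $P$ be a uniformly random projection of rank $\lfloor\alpha p\rfloor$, independent of $J$. Set $T=\alpha I+\frac12(1-3\alpha)P$ and $G_0=\kappa T$. Here $G_0$ carries no information about $J$.

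## 3. Discussions

Our lower bounds do not conflict with the simulations of Li et al. (2025), where SIDA beats RLDA on badly scaled data. The proofs show that the lower bounds of Theorem 2 hold for *all* classifiers if (C2) is required only after some unknown rescaling. They therefore measure the value of knowing good units.

We have not found the exact constant when $n\asymp p^{1/2}$, or when $K>3$ and $n\gtrsim p^{2/3}$. In particular, we do not know whether $\tau_3$ is ever sharp for $K>3$. Unequal sample sizes and adaptation to $K$ are not treated.

## Appendix

Norms without a subscript are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. Constants $c,C$ depend only on fixed parameters, and "w.h.p." means with probability tending to one. We write TV and KL for total variation distance and Kullback–Leibler divergence. We use five standard facts.

**(F1)** The singular values of a $k\times d$ standard Gaussian matrix, $k\ge d$, lie within $\sqrt d+z$ of $\sqrt k$ with probability at least $1-2e^{-z^2/2}$ (Davidson and Szarek, 2001).

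**(F2)** For covariance matrices with eigenvalues bounded away from $0$ and $\infty$, the KL between $N(b,A)$ and $N(b',A')$ is $O(\|b-b'\|^2+\|A-A'\|_F^2)$. By Pinsker's inequality and convexity, a conditional KL of $o_p(1)$ gives an unconditional TV of $o(1)$.

**(F3)** If $f_A$ is the density of $N(0,I+A)$ and $\|A\|,\|B\|<1$, then $\int f_Af_B/f_0=\det(I-AB)^{-1/2}$.

**(F4)** Under Haar measure on $SO(k_1)\times SO(k_2)$, with $k_1,k_2\ge3$, a function that is $\ell$-Lipschitz in Frobenius norm deviates from its mean by more than $\eta$ with probability at most $2\exp\{-c\min(k_1,k_2)\eta^2/\ell^2\}$ (Meckes, 2019, Chap. 5).

**(F5)** For probability measures $P_1,P_0$ and an event $A$, $P_1(A)\log\{1/P_0(A)\}\le \mathrm{KL}(P_1\|P_0)+\log2$.

### A.1. Upper bounds

It suffices to treat an arbitrary sequence in $\Theta$ with $aI\le\Sigma\le I$. Then $r:=\|\mu\|^2\ge a\Delta^2\ge4t\sqrt{p/n}\to\infty$. Formulas like the next one are well known (Fan and Fan, 2008; Wang and Jiang, 2018, Remark 2.1).

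**Lemma 1.** *Assume (C1). Let $W$ be deterministic and diagonal, with $I\le W\le KI$. Let $\hat W$ be a diagonal function of $Y$ such that $\|\hat W\|\le C$ w.h.p. and $\max_j\Pr(|\hat W_{jj}-W_{jj}|>\eta)\to0$ for every $\eta>0$. A classifier with score $(x-\bar x)^T\hat W\hat\mu+o_p(r)$ has error $\Phi(-\gamma)+o(1)$, where*

$$\gamma=\frac{\sqrt n\,\mu^TW\mu}{4\{\mathrm{tr}(W\Sigma)^2\}^{1/2}}\ge\frac{t}{\{p^{-1}\mathrm{tr}(W\Sigma)^2\}^{1/2}}.$$

*Proof.* Write $\hat\mu=\mu+2n^{-1/2}e$ and $x-\bar x=\pm\mu/2+(1+1/n)^{1/2}f$. Here $e,f\sim N(0,\Sigma)$ and $Y$ are independent. The cross terms involving $\mu$ and one of $e,f$ are $O_p(\sqrt r)$. By bounded convergence, $\mu^T(\hat W-W)\mu=o_p(r)$ and $\|\hat W-W\|_F^2=o_p(p)$. Hence the score equals

$$\pm\mu^TW\mu/2+2n^{-1/2}f^TWe+o_p(r).$$

By Lyapunov's theorem, $f^TWe/\{\mathrm{tr}(W\Sigma)^2\}^{1/2}$ is asymptotically $N(0,1)$. This proves the claim along subsequences with $r=O(\sqrt{p/n})$. If $r/\sqrt{p/n}\to\infty$, both the error and $\Phi(-\gamma)$ tend to zero. ∎

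**RLDA and SIDA.** For RLDA take $\hat W=W=I$. For SIDA take $\hat W=\mathrm{diag}(S_n)^{-1}$ and $W=\mathrm{diag}(\Sigma)^{-1}$. Since $\log p=o(n)$, we have $\|\hat W-W\|=o_p(1)$. Let $\Pi_Y$ project onto the row space of $Y\hat W^{1/2}$. Then

$$\lambda(S_n+\lambda\hat W^{-1})^{-1}=\hat W-\hat W^{1/2}H\hat W^{1/2},\qquad H=\Pi_YH\Pi_Y,\quad\|H\|\le1 .$$

By (F1), all $n-2$ singular values of $Y\hat W^{1/2}$ are of order $\sqrt p$ w.h.p. Therefore, w.h.p.,

$$\|\Pi_Y\hat W^{1/2}\mu\|\le Cp^{-1/2}\big(\|YW\mu\|+\|Y\|\|\hat W-W\|\sqrt r\big)=o_p(\sqrt r).$$

The vectors $\hat\mu-\mu$ and $\bar x-E\bar x$ are independent of $Y$ and have covariance at most $4I/n$. Since $\Pi_Y$ has rank below $n$, their images under $\Pi_Y\hat W^{1/2}$ have norm $O_p(1)$.

Thus $b=\hat W^{1/2}H\hat W^{1/2}\hat\mu$ satisfies $\|b\|=o_p(\sqrt r)$ and $(\bar x-E\bar x)^Tb=o_p(\sqrt r)$, uniformly in $\lambda$. As $x$ is independent of $b$, we get $(x-\bar x)^Tb=o_p(r)$, and Lemma 1 applies.

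For RLDA, $\mathrm{tr}\,\Sigma^2\le p$, so $\limsup\mathcal E_n\le\Phi(-t)$. Next, for positive vectors $w,v$ and $W=\mathrm{diag}(w_j/s_j)$, the inequality $2w_jw_k\le w_j^2v_k/v_j+w_k^2v_j/v_k$ gives

$$\mathrm{tr}(W\Sigma)^2=\sum_jw_j^2+w^TQw\le\sum_jw_j^2\{1+(Qv)_j/v_j\}. \tag{A.1}$$

For SIDA take $w=\mathbf 1$ and $v=s$. By (2.1), each term is at most $\{(1+a)s_j-a\}/s_j^2$. This is maximized at $s_j=2a/(1+a)$, with value $\tau_1$. Example 1 belongs to $\Theta$ and has $\mu^TW\mu/r\to1$ and $p^{-1}\mathrm{tr}R^2\to\tau_1$. Hence $\mathcal E_n(\mathrm{SIDA})\to\Phi(-t/\sqrt{\tau_1})$.

**Proof of Proposition 1.** Define $v^{(0)}=a\mathbf 1$ and $v^{(l+1)}=\psi(Qv^{(l)})$. Note that $\psi(\phi(s_j))=\min(s_j,a/s_j)$. Monotonicity and (2.1) give, by induction,

$$v_j^{(l)}\le v_j^{(l+1)}\le\min(s_j,a/s_j),\qquad (Qv^{(l)})_j=\phi(v_j^{(l+1)}).$$

Thus $w_j=a/v_j^{(L)}$ lies in $[s_j,1]$, and $I\le W\le KI$.

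Some $l<L$ satisfies $\sum_j(v_j^{(l+1)}-v_j^{(l)})\le p/L$. Apply (A.1) with $v=v^{(l)}$ and use $\phi'\le K$. For any positive weights $w_j\le a/v_j^{(L)}$, we obtain

$$\frac1p\mathrm{tr}(W\Sigma)^2\le\frac1p\sum_j\Big(\frac{w_jv_j^{(l)}}a\Big)^2g(v_j^{(l)})+\frac{K^2}L,\qquad g(z)=\frac{a^2\{(1+a)z-a\}}{z^4}. \tag{A.2}$$

On $[a,\infty)$, the unique maximizer of $g$ is $\max[a,\,4a/\{3(1+a)\}]$, and the maximum is $\tau_2$. So (A.2) is at most $\tau_2+K^2/L$.

It remains to check the estimates. We have $\max_j|\hat s_j-s_j|=o_p(1)$. The argument of $\psi$ in $\hat v_j^{(l)}$ is $e_j^TS^{(2l-1)}AS^{(2l)}e_j/\hat s_j$, where $A=\mathrm{diag}(\hat v_k^{(l-1)}/\hat s_k)$ with its $j$th entry set to zero. Each $S^{(i)}e_j$ has mean $\Sigma e_j$ and covariance $(s_j\Sigma+\Sigma e_je_j^T\Sigma)/m\le2I/m$.

Given the earlier batches, and on the event $\min_k\hat s_k\ge a/2$, the argument therefore has variance $O(1/m+p/m^2)=o(1)$. Its conditional mean is $(Q\hat v^{(l-1)})_j+o_p(1)$, uniformly in $j$. Since $\sum_kQ_{jk}\le K$ and $\psi$ is bounded and uniformly continuous, induction gives $\max_jE|\hat v_j^{(l)}-v_j^{(l)}|\to0$. Lemma 1 completes the proof. ∎

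**The strict inequality in Theorem 2(c).** Let $K>3$, $\underline s=4a/\{3(1+a)\}$, $\overline s=a/\underline s$ and $q_*=\phi(\underline s)>0$. Then $a<\underline s<\sqrt a<\overline s<1$. Put $v=v^{(L)}$, $q=Qv$ and

$$T_j(v)=\sum_{k,l\ne j}R_{jk}v_kR_{kl}v_lR_{lj}.$$

For $F=(I-\Sigma)(\Sigma-aI)$, the spectral theorem gives $|\{(\Sigma-s_jI)F\}_{jj}|\le F_{jj}$. Expanded, this reads

$$|T_j(s)-(1+a-s_j)(Qs)_j|\le\phi(s_j)-(Qs)_j .$$

Also $\|R\|\le K$, so for $z,z'\in[0,1]^p$,

$$|T_j(z)-T_j(z')|^2\le C\sum_kQ_{jk}|z_k-z_k'|. \tag{A.3}$$

Since $v\le s$ and $(Qs)_j-q_j\le\phi(s_j)-q_j$, it follows that

$$|T_j(v)-(1+a-s_j)q_j|\le C\{\phi(s_j)-q_j\}^{1/2}.$$

Suppose $|q_j-q_*|\le\eta$, with $\eta$ small, and put $\sigma_j=1+a-T_j(v)/q_j$. If $s_j\le\underline s+\eta$ or $s_j\ge\overline s-\eta$, the last bound gives $|\sigma_j-s_j|\le C\sqrt\eta$. So we can fix $\eta=\eta(K)>0$ such that, whenever $|q_j-q_*|\le\eta$,

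$$\sigma_j\ge\sqrt a-\eta\ \Rightarrow\ s_j\ge\underline s+\eta,\qquad \sigma_j\le\sqrt a+\eta\ \Rightarrow\ s_j\le\overline s-\eta .$$

Choose uniformly continuous functions $f_j^+,f_j^-\in[0,1]$ of $(q_j,T_j(v))$, the same for every $j$, as follows. Both vanish unless $|q_j-q_*|\le\eta$. In addition, $f_j^+$ vanishes unless the first premise above holds, and $f_j^-$ vanishes unless the second holds. Finally, $\max(f_j^+,f_j^-)=1$ when $|q_j-q_*|\le\eta/2$. Set

$$v_j'=\max\{v_j,(\underline s+\eta)f_j^+\},\qquad w_j=\min\big\{a/\psi((Qv')_j),\ 1-(1-\overline s+\eta)f_j^-\big\}.$$

Then $v\le v'\le s$, and

$$s_j\le w_j\le a/\psi((Qv')_j)\le a/\psi(q_j)\le a/v_j\le a/v_j^{(l)}. \tag{A.4}$$

We claim that $\sup_{p,\Sigma}p^{-1}\mathrm{tr}(W\Sigma)^2<\tau_2$ for some $L$. Otherwise, this normalized trace tends to $\tau_2$ along a sequence with $L\to\infty$. By (A.2), $v_j^{(l)}\to\underline s$ and $w_j\to\overline s$ outside a vanishing fraction of indices. For the remaining indices, (A.4) gives $v_j\to\underline s$, $q_j\to q_*$ and $(Qv')_j\to q_*$. Eventually they also have $f_j^-<1$, hence $f_j^+=1$ and $v_j'-v_j\ge\eta/2$. But symmetry of $Q$ gives

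$$\sum_j\{(Qv')_j-q_j\}=\sum_k(Q\mathbf 1)_k(v'_k-v_k)\ge\sum_kq_k(v_k'-v_k).$$

The terms are bounded and nonnegative. So the left side is $o(p)$ and the right side is at least $cp$, a contradiction.

To estimate $T_j(v)$, reserve three more batches of size $m\asymp n$, with second moment matrices $S',S'',S'''$. Use the scale invariant statistic $e_j^TS'AS''AS'''e_j/\hat s_j$, with $A$ built from $\hat v^{(L)}$ as before. Its conditional mean is $T_j(\hat v^{(L)})+o_p(1)$.

We have $E\|S'e_j\|^2=O(p/m)$, and $\mathrm{Var}(b^TS''b')\le2\|b\|^2\|b'\|^2/m$ for fixed $b,b'$. So the conditional variance is $O(p^2/m^3+p/m^2+1/m)=o(1)$. By (A.3) and continuity, the plug-in weights satisfy the conditions of Lemma 1, where two further batches estimate $Qv'$. This proves the strict inequality. ∎

### A.2. A general lower bound

Put $N=n+1$, and let $\iota_{-1}$ denote all labels but the first. The proof below uses the second moment method for mixtures (Ingster and Suslina, 2003) and the standard device of two independent posterior draws.

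**Lemma 2.** *Assume (C1). In the setting of Section 2.3, suppose that the law of $(J,\Sigma_0)$ is invariant under permutations of the features, and that:*

1. *$\alpha I\le\Sigma_0\le CI$ always, and $\Sigma_0\le I$ w.h.p.;*
2. *given $J$, the law of $\Sigma_0$ is invariant under conjugation by $SO(J)\times SO(J^c)$;*
3. *$p^{-1}\mathrm{tr}\,G_0^2\ge\tau$ w.h.p., for a constant $\tau>0$;*
4. *if $Z$ consists of $N$ i.i.d. $N(0,G_0)$ rows, the TV between its laws given $(\iota_1=0,\iota_{-1})$ and given $(\iota_1=1,\iota_{-1})$ is $o_p(1)$.*

*Then $\liminf\mathcal M_n^{\rm inv}\ge\Phi(-K\alpha t/\sqrt\tau)$. If $\kappa=1$, the same bound holds for $\mathcal M_n$.*

*Proof.* Fix $\delta>0$ with $1+\delta\le K\alpha$. Put $t_\delta=K(\alpha+2\delta)t$ and $\nu=4t_\delta/(\epsilon\sqrt{np})$. Given $(J,\Sigma_0)$, draw $\mu\sim N(0,\nu I_J)$, and let $\Pi$ project onto the span of $\mu$. Use the means $\pm\mu/2$ and the covariance matrix

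$$G=G_\mu+\delta I,\qquad G_\mu=(I-\Pi)G_0(I-\Pi)+\alpha\Pi .$$

Since $\Lambda\mu=\mu$, the spectrum of $\Lambda^{-1}G\Lambda^{-1}$ lies in $[\alpha,1+\delta]$ w.h.p. Also $\Delta^2=\|\mu\|^2/(\alpha+\delta)$ satisfies (C3) w.h.p. So w.h.p. the parameter is the rescaling by $\Lambda$ of a point of $\Theta$. An invariant classifier has the same error at both points. It therefore suffices to bound the Bayes error under this prior. Write $\vartheta=(J,\Sigma_0,\mu)$.

Let $X$ have $N$ independent normal rows with covariance $G_\mu$. The first has mean $\sqrt n\mu/2$ and the others have mean zero. After an orthogonal transformation of the training sample, the data are the rows of $X$ plus

$$\xi_1,\quad \xi_2\pm\mu/2,\quad \xi_3,\ \dots,\ \xi_N,$$

where the $\xi_i$ are i.i.d. $N(0,\delta I)$. The second row is the test point and the sign is its class. Dropping the independent noises $\xi_3,\dots,\xi_N$ can only lower the Bayes error.

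*Step 1: turning the mean shift into a correlation.* Let $M=(t_\delta/\epsilon)I_J$, so that $M/\sqrt p=\sqrt n\,\nu I_J/4$. Given $(\vartheta,X)$, let $(\zeta_1,\zeta_2)$ be centered normal, with marginal covariances $\delta I$ and cross-covariance $\pm M/\sqrt p$. We show that replacing $(\xi_1,\xi_2\pm\mu/2)$ by $(\zeta_1,\zeta_2)$ changes the law of the data by $o(1)$ in TV. Define

$$\tilde\mu=\mu\pm\frac{\nu}{2\delta}I_J\zeta_2,\qquad\tilde\zeta_1=\zeta_1\mp\frac{\sqrt n\,\nu}{4\delta}I_J\zeta_2 .$$

Given $(J,\Sigma_0)$, the triples $(\tilde\mu,\tilde\zeta_1,\zeta_2)$ and $(\mu,\xi_1,\xi_2\pm\mu/2)$ are centered normal and independent across features. Their off-diagonal covariances agree, their correlations are $O(\sqrt\nu)$, and their variances differ by a relative amount $O(\nu+n\nu^2)$. After normalizing the variances, (F2) bounds their KL by $O(p\nu^2+pn^2\nu^4)=o(1)$.

We have $\sqrt n\tilde\mu/2+\tilde\zeta_1=\sqrt n\mu/2+\zeta_1$. So the new data are generated from the first triple just as the old data are from the second, except that the rows have noise covariance $G_\mu$ in place of $G_{\tilde\mu}$. This difference has conditional KL

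$$O\big(N\|\tilde\mu-\mu\|^2/\|\mu\|^2\big)=O_p(N\nu)=o_p(1).$$

*Step 2: posterior overlaps vanish.* Put $M^*=(\mathrm{tr}M/\mathrm{tr}\,G^2)\,G^2$ and $B=M-M^*$. These matrices have uniformly bounded norms, and $\mathrm{tr}B=0$. Let $\vartheta'$ be a conditionally independent copy of $\vartheta$ given $X$, and mark its functions with primes. We claim that

$$p^{-1}\mathrm{tr}(BA')=o_p(1)\qquad\text{for }A\in\{M,M^*\}. \tag{A.5}$$

Let a bar denote the average of a matrix under conjugation by $SO(J)\times SO(J^c)$, using $J'$ for primed matrices. Then

$$\mathrm{tr}(BA')=\mathrm{tr}\{(B-\bar B)A'\}+\mathrm{tr}\{\bar B(A'-\bar A')\}+\mathrm{tr}(\bar B\bar A'). \tag{A.6}$$

For a fixed matrix $A_0$ of bounded norm, $O\mapsto p^{-1}\mathrm{tr}(OBO^TA_0)$ is $Cp^{-1/2}$-Lipschitz. Consider the event that $|J|$ and $|J^c|$ are at least $\epsilon(1-\epsilon)p/2$ and the first term of (A.6) exceeds $\eta p$ in absolute value. If $\vartheta$ and $\vartheta'$ were independent, condition 2 and (F4) would bound its probability by $2e^{-c\eta^2p^2}$.

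The KL of their actual joint law from the product law is their mutual information. It is at most the mutual information of $\vartheta$ and $X$, which is $O(Np)$ by comparing $X$ with a standard normal matrix. By (F5), the event has probability $O(N/p)=o(1)$. So the first term of (A.6) is $o_p(p)$. The same argument applies to the second term.

For the third term, we first transfer condition 4 from $Z$ to $X$. Setting the coordinate $\mu_1$ to zero has conditional KL

$$O\big(n\mu_1^2+N\mu_1^2/\|\mu\|^2\big)=O_p(n\nu+N/p)=o_p(1).$$

After this change, $X$ can be generated from $Z$ by forming $Z(I-\Pi)$, adding independent $N(0,\alpha\Pi)$ rows, and adding the mean. The law of this operation does not depend on $\iota_1$. Hence condition 4 holds for $X$, and

$$E\big|\Pr(\iota_1=1\mid X,\iota_{-1})-\epsilon\big|\to0 .$$

It follows that $E\{(\iota_1-\epsilon)(\iota_2-\epsilon)\mid X\}\to0$ in $L^2$. By exchangeability,

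$$E\Big\{\frac1p\sum_j(\iota_j-\epsilon)(\iota_j'-\epsilon)\Big\}^2\le\frac1p+E\big[E\{(\iota_1-\epsilon)(\iota_2-\epsilon)\mid X\}^2\big]\to0 .$$

W.h.p., $\bar B$ is a bounded multiple of the traceless matrix $I_J-(|J|/p)I$, and $\bar A'$ is a bounded combination of $I$ and $I_{J'}-\epsilon I$. Since $|J|/p\to\epsilon$ in probability, the third term is also $o_p(p)$. This proves (A.5).

*Step 3: replacing $M$ by $M^*$.* Fix the class sign. Let $\mathcal L_A$ be the density of $(\zeta_1,\zeta_2)$ with cross-covariance $\pm A/\sqrt p$, relative to the law $P_0$ with zero cross-covariance. Write $\langle A,A'\rangle=\mathrm{tr}(AA')/(p\delta^2)$. For bounded symmetric matrices, (F3) gives

$$\int\mathcal L_A\mathcal L_{A'}\,dP_0=\det\{I-AA'/(p\delta^2)\}^{-1}=e^{\langle A,A'\rangle}+O(1/p).$$

Consequently,

$$E\!\int\! E(\mathcal L_M-\mathcal L_{M^*}\mid X)^2dP_0=E\big[e^{\langle M,M'\rangle}-e^{\langle M^*,M'\rangle}-e^{\langle M,M^{*\prime}\rangle}+e^{\langle M^*,M^{*\prime}\rangle}\big]+o(1).$$

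The exponents are bounded, so this tends to zero by (A.5). Replacing $M$ by $M^*$ thus changes the law of $(X,\zeta_1,\zeta_2)$, and hence that of the data, by $o(1)$ in TV.

*Step 4: the error in the final model.* Reveal $\vartheta$ to the classifier. Only the first two data rows now matter. After centering, they have marginal covariances $G$ and cross-covariance $\pm M^*/\sqrt p$. They reduce to $p$ independent pairs $(z_j,z_j')$ of standard normal variables with correlations $\pm\rho_j$, where

$$\rho_j=\frac{\lambda_j(G)\,\mathrm{tr}M}{\sqrt p\,\mathrm{tr}\,G^2},\qquad\sum_j\rho_j^2=\frac{(\mathrm{tr}M)^2}{p\,\mathrm{tr}\,G^2}\le\frac{t_\delta^2}{\tau}+o_p(1).$$

Here we used $\mathrm{tr}\,G^2\ge\mathrm{tr}\,G_0^2-O(1)$. The optimal decision is the sign of $\sum_j\rho_jz_jz_j'/(1-\rho_j^2)$. W.h.p. all $\rho_j$ are of order $p^{-1/2}$, so by the Berry–Esseen theorem its error is $\Phi\{-(\sum_j\rho_j^2)^{1/2}\}+o_p(1)$. Letting $\delta\downarrow0$ completes the proof. ∎

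### A.3. The labels in Example 2 are hidden

**Lemma 3.** *Under (C1), Example 2 satisfies condition 4 of Lemma 2 if $n^2/p\to0$. It also does so if $\underline s\,\overline s=\alpha$ and $n^3/p^2\to0$.*

*Proof.* In both cases $N^3/p^2\to0$.

*Step 1: normalization.* Let $\Gamma_j$ be $\Gamma$ without row $j$, let $H_j=(\Gamma_j^T\Gamma_j)^{-1}$, and let $\omega=\mathrm{tr}(\Gamma^T\Gamma)^{-1}$. By (F1), $\max_j\|H_j\|\le C/p$ w.h.p. The rank-one update formula gives

$$P_{jj}=\frac{\beta_jg_j^TH_jg_j}{1+\beta_jg_j^TH_jg_j},\qquad|\mathrm{tr}H_j-\omega|\le\|H_j\| .$$

Given $H_j$ with $\|H_j\|\le C/p$, the form $g_j^TH_jg_j$ has mean $\mathrm{tr}H_j$ and variance $O(1/p)$. Since $\sum_jP_{jj}=d$,

$$\frac dp=(1-\epsilon)\frac{\underline\beta\omega}{1+\underline\beta\omega}+\epsilon\frac{\overline\beta\omega}{1+\overline\beta\omega}+O_p(p^{-1/2}).$$

The function of $\omega$ on the right has positive derivative and equals $d/p+O(1/p)$ at $\omega=1$. Hence $\omega=1+O_p(p^{-1/2})$.

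*Step 2: isolating the first feature.* By convexity of TV, we may condition on $\Gamma_1$ as well as $\iota_{-1}$. Write $H=H_1$ and $h=H^{1/2}g_1\sim N(0,H)$, so that $\|h\|=1+O_p(p^{-1/2})$.

Undo the known scaling of features $2,\dots,p$. Their component orthogonal to the columns of $\Gamma_1$ is independent noise of variance $\alpha$, whatever $\iota_1$ is. Express the remaining component as $y\in\mathbb R^d$, using the orthonormal columns of $\Gamma_1H^{1/2}$. In the coordinates (first feature, $y$), the range of $P$ is the hyperplane with normal $b=(1,-\sqrt{\beta_1}\,h)$. On this space, therefore,

$$\Sigma_0=I-(1-\alpha)\,bb^T/\|b\|^2 .$$

Let $s=\overline s$ if $\iota_1=1$ and $s=\underline s$ otherwise. Put $\varphi=1+\alpha-s-\alpha/s$ and $v=h/\|h\|$. Let $\xi_i=Z_{i1}/\sqrt{\overline s}$. If $\|h\|=1$, the displayed covariance says that the rows are i.i.d. with

$$\xi_i\sim N(0,1),\qquad y_i\mid\xi_i\sim N\big(\sqrt\varphi\,\xi_ih,\ I-(1-\alpha/s)vv^T\big). \tag{A.7}$$

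For $\|h\|$ near one, the true covariance and that of (A.7) differ by $O(|\|h\|-1|)$ in Frobenius norm. We may thus adopt (A.7), at a conditional KL of $O_p(N/p)$.

*Step 3: removing the rank-one term.* Given $\xi=(\xi_1,\dots,\xi_N)$, rotate the rows so that only $y_1$ has a nonzero conditional mean. Write $y_1=z+y_1^0$, where

$$z\sim N\big(\sqrt\varphi\,\|\xi\|h,\ \tfrac\alpha2I\big),\qquad y_1^0\sim N\big(0,\ (1-\tfrac\alpha2)I-(1-\alpha/s)vv^T\big)$$

are independent given $(\xi,h)$. Given $(\xi,z)$, the vector $h$ is normal, with some mean $\bar h$ and covariance at most $H$. Normal regression gives $E(\|\bar h\|^2\mid\xi)\le2\varphi\|\xi\|^2\mathrm{tr}H^2/\alpha$. Hence $\|\bar h\|^2=O_p(N/p)$.

Restrict this conditional law of $h$ to $1/2\le\|h\|\le2$, which removes mass $o_p(1)$. Given $h$, the vectors $y_1^0/\sqrt{1-\alpha/2},y_2,\dots,y_N$ are independent $N(0,I-k_ivv^T)$, with $0\le k_i\le(1-\alpha)/(1-\alpha/2)<1$. By (F3), the chi-square divergence of their mixture from the standard normal law satisfies

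$$1+\chi^2=E\prod_{i=1}^N\{1-k_i^2(v^Tv')^2\}^{-1/2}\le\{1+o_p(1)\}\,E\big[e^{CN(h^Th')^2};\ \|h\|\le2\big].$$

Primes denote independent copies, and the last expectation uses the unrestricted conditional law. Now

$$h^Th'=\|\bar h\|^2+\bar h^T(h-\bar h)+h^T(h'-\bar h).$$

Bound the square by three times the sum of squares, and integrate first over $h'$ and then over $h$. The last expectation is then at most

$$e^{3CN\|\bar h\|^4}\big(1-6CN\|\bar h\|^2\|H\|\big)^{-1/2}\big(1-24CN\|H\|\big)^{-1/2}=1+o_p(1),$$

because $N\|\bar h\|^4=O_p(N^3/p^2)$ and $N\|H\|=O_p(N/p)$.

*Step 4: comparing the labels.* Up to $o_p(1)$ in TV, the data now have the following law. The vectors $\xi,y_2,\dots,y_N$ are independent standard normal, and given them,

$$y_1\sim N(0,\ I+\varphi\|\xi\|^2H).$$

The label enters only through $\varphi$. If $\underline s\,\overline s=\alpha$, the two values of $\varphi$ coincide. Otherwise, the conditional KL between the two laws is $O_p(\|\xi\|^4\mathrm{tr}H^2)=O_p(N^2/p)$, which vanishes when $n^2/p\to0$. ∎

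### A.4. Proofs of Theorems 1 and 2 and Corollary 1

Section A.1 gives the limit for SIDA and all the upper bounds, on letting $L\to\infty$ in Proposition 1.

Apply Lemma 2 with $\Sigma_0=I$ and $\kappa=\tau=1$, and let $\alpha\downarrow a$. This gives $\liminf\mathcal M_n\ge\Phi(-t)$, which completes Theorem 1. It also gives the lower bounds in Theorem 2(b) and (c) for $K\le3$.

Example 2 satisfies conditions 1 and 2 by construction. It has $\mathrm{tr}\,\Sigma_0^2=(1+\alpha)\mathrm{tr}\,\Sigma_0-\alpha p$ and $\mathrm{tr}\,\Sigma_0\ge p\underline s-1$. Each row of $\Sigma_0$ has norm at most one, so $\mathrm{tr}\,G_0^2\ge\kappa^2(\mathrm{tr}\,\Sigma_0^2-2|J|)$. For small $\epsilon$, condition 3 therefore holds with

$$\tau=(\overline s/\underline s)^2\{(1+\alpha)\underline s-\alpha-3\epsilon\}.$$

For (a), take $\underline s=2\alpha/(1+\alpha)$ and apply Lemmas 2 and 3. Letting $\epsilon\downarrow0$, $\overline s\uparrow1$ and $\alpha\downarrow a$ gives $\tau\to\tau_1$.

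For (b) with $K>3$, take $a<\alpha<1/3$, $\underline s=4\alpha/\{3(1+\alpha)\}$ and $\overline s=3(1+\alpha)/4$. Then $\alpha<\underline s<\overline s<1$ and $\underline s\,\overline s=\alpha$, so both lemmas apply. Letting $\epsilon\downarrow0$ and $\alpha\downarrow a$ gives $\tau\to\tau_2$.

For (c) with $K>3$, use Example 3. Conditions 2 and 4 are immediate, and $\alpha I\le\Sigma_0\le\kappa I$. The inequality $\Sigma_0\le I$ is equivalent to $T\le I-(1-1/\kappa)I_J$, that is, to

$$(1-1/\kappa)\,\|I_J(I-T)^{-1}I_J\|\le1,\qquad\text{where }(I-T)^{-1}=\frac{I-P}{1-\alpha}+\frac{2P}{1+\alpha}.$$

The $J\times J$ block of $P$ is distributed as $(U^TU)^{-1/2}U_1^TU_1(U^TU)^{-1/2}$. Here $U$ is a $p\times|J|$ standard Gaussian matrix and $U_1$ consists of its first $\lfloor\alpha p\rfloor$ rows. By (F1),

$$\|I_JPI_J\|\le\frac{(\sqrt\alpha+\sqrt\epsilon)^2}{(1-\sqrt\epsilon)^2}+o_p(1).$$

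Hence $\|I_J(I-T)^{-1}I_J\|\le(1+3\alpha)/(1+\alpha)+C\sqrt\epsilon$ w.h.p., with $C$ independent of small $\epsilon$. Since $1-1/\kappa<(1+\alpha)/(1+3\alpha)$, condition 1 holds when $\epsilon$ is small enough. Finally,

$$p^{-1}\mathrm{tr}\,G_0^2\to\kappa^2\alpha(1-\alpha)(1+3\alpha)/4 .$$

This limit tends to $\tau_3$ as $\kappa\uparrow(1+3\alpha)/(2\alpha)$ and $\alpha\downarrow a$. Lemma 2 completes the proof of Theorem 2.

If Corollary 1 failed, there would be ratios $y_k\to\infty$, each with violations larger than $\eta$ at arbitrarily large $n$. Choose such a pair $(n_k,p_k)$ with $n_k\ge y_k^2$ and $y_k/2\le p_k/n_k\le2y_k$. This sequence satisfies (C1) and $n_k^2/p_k\to\infty$, which contradicts Theorem 1 or Theorem 2(c). ∎

## References

Bickel, P. J. and Levina, E. (2004). Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations. *Bernoulli* **10**, 989–1010.

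Bulik-Sullivan, B. K., Loh, P.-R., Finucane, H. K. et al. (2015). LD Score regression distinguishes confounding from polygenicity in genome-wide association studies. *Nature Genetics* **47**, 291–295.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1**, 317–366. North-Holland, Amsterdam.

Dobriban, E. and Wager, S. (2018). High-dimensional asymptotics of prediction: Ridge regression and classification. *The Annals of Statistics* **46**, 247–279.

Fan, J. and Fan, Y. (2008). High-dimensional classification using features annealed independence rules. *The Annals of Statistics* **36**, 2605–2637.

Friedman, J. H. (1989). Regularized discriminant analysis. *Journal of the American Statistical Association* **84**, 165–175.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

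Jambulapati, A., Li, J., Musco, C., Shiragur, K., Sidford, A. and Tian, K. (2023). Structured semidefinite programming for recovering structured preconditioners. *arXiv:2310.18265*.

Li, M., Wang, C., Yin, Y. and Zheng, S. (2025). High-dimensional scale invariant discriminant analysis. *Statistica Sinica* **35**, 1991–2012.

Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press, Cambridge.

Minsker, S., Ndaoud, M. and Shen, Y. (2021). Minimax supervised clustering in the anisotropic Gaussian mixture model: A new take on robust interpolation. *arXiv:2111.07041*.

Wang, C. and Jiang, B. (2018). On the dimension effect of regularized linear discriminant analysis. *Electronic Journal of Statistics* **12**, 2709–2742.
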